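\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{assumptionM}{Assumption M}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Limited Retaliation in Revision Games:\\ A Direct Proof of the Equilibrium Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a revision game, players may change their prepared actions at Poisson times, and only the actions in place at a deadline are paid. A Limited Retaliation strategy follows a plan, answers a deviation with the Nash action for a fixed fraction of the remaining time, and then resumes the plan. For symmetric two-player games with continuous payoffs on an interval of actions, the main theorem of Hao, Shi, Su and An says that such a strategy is a subgame perfect equilibrium exactly when, at every time, the expected deviation gain is at most the expected retaliation loss. Their argument goes through a one-shot deviation principle. This paper gives a short direct proof, valid for every measurable plan with finite expected payoff. It rests on one observation: retaliation phases never overlap, so the final payoff can be charged to at most one of the deviations that start them. This gives an inequality on every path of play, and its expectation gives the equilibrium property. No induction, truncation or deviation principle is needed. We also give short proofs of the same authors' theorems on piecewise constant plans, using their monotonicity assumptions for the results on social welfare.
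\end{abstract}

\section{Introduction}

\subsection{Background and Related Works}

Agents often display their intended actions for some time before those actions take effect. Orders placed before a stock exchange opens are a standard example. Kamada and Kandori \cite{KK,KK2} introduced revision games to model such situations: chances to revise arrive at random, and payoffs are collected once, at a deadline. They showed that grim trigger strategies can support cooperation, and they described the equilibrium plans by an incentive constraint that weighs the gain from deviating against the loss of future cooperation. Related models allow asynchronous revisions \cite{CKLS,GLRT} or a jointly controlled state \cite{LT}. Recently, Mikami \cite{Mikami} corrected and generalized the criterion for grim trigger cooperation to be possible, taking the incentive constraint as the starting point.

Hao, Shi, Su and An \cite{HSSA} replaced the permanent punishment by a temporary one, and called the resulting strategies Limited Retaliation (LR) strategies. Their main result \cite[Theorem~1]{HSSA} is a necessary and sufficient condition for an LR strategy to be a subgame perfect equilibrium (SPE). Their other three theorems use this condition to construct and optimize piecewise constant plans.

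The proof in \cite{HSSA}, which is the only earlier proof we know, has two parts. The first is a one-shot deviation principle for general strategy profiles. The second computes the effect of a single deviation. The first part starts from the last time at which two strategies differ and moves backwards in unit steps. In continuous time there need not be such a last time, and the number of revisions is unbounded. The standard way to complete this kind of argument, familiar from repeated games \cite{MS}, is to cut off the deviation after $m$ moves, remove these moves by backward induction, and show that the error from cutting off vanishes as $m\to\infty$.

\subsection{Intuition and Contribution}

For LR strategies the whole first part can be dropped. Consider a player who deviates as often as she likes, and look only at the last moment when actions are chosen. If she starts a retaliation phase at that moment, she collects at most one deviation gain. If that moment lies inside a phase that she started earlier, she pays at least one retaliation loss. Otherwise she does no better than by conforming. These cases exclude each other. Her total advantage is therefore at most a sum with one ``gain minus loss'' term for each phase that she starts, and the condition of \cite{HSSA} says exactly that each term has nonpositive mean. The contributions are as follows.

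\begin{enumerate}
\item We prove both directions of \cite[Theorem~1]{HSSA} in this way, for measurable plans with finite expected payoff (Theorem~\ref{thm:main}). One inequality covers all history-dependent and randomized deviations and all subgames, including those that begin during a retaliation. Payoffs are continuous, but need not be bounded or monotone.

\item For plans that are constant on the geometric time slots of \cite{HSSA}, we reduce the condition to two inequalities per slot, and to one when the planned payoffs are nonincreasing (Theorem~\ref{thm:step}). This contains their Theorem~2 on monotone plans.

\item Under the monotonicity assumptions of \cite{HSSA}, we obtain the best such plan as a termwise supremum and recover its backward computation (Theorems~\ref{thm:best} and~\ref{thm:greedy}). This gives their Theorems~3 and~4.
\end{enumerate}

The statement of Theorem~\ref{thm:main} and the calculation for a single deviation belong to \cite{HSSA}, following \cite{KK}. Adding up expected one-step gains along the path of a competing policy is also an established idea; the performance difference lemma of Kakade and Langford \cite{KL} is a well-known instance. What we add is that, for LR strategies, the terms can be read directly from the final payoff and at most one of them is nonzero. Hence there are no continuation values to telescope and no remainder to estimate. No result of \cite{HSSA} is used in the proofs below.

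\section{Revision Game Model}

\subsection{Game Setting}

Two players choose actions from an interval $A\subseteq\mathbb{R}$ with more than one point. The stage game is symmetric: a player who chooses $b$ against $a$ receives $\pi(b,a)$. The function $\pi$ is continuous, and best replies exist. Write $\pi(a)=\pi(a,a)$. The stage game has a Nash equilibrium $(a^N,a^N)$ with payoff $\pi^N=\pi(a^N)$, so
\begin{equation}\label{eq:nash}
\pi(b,a^N)\le\pi^N\qquad\text{for all } b\in A .
\end{equation}

The revision game runs from $-T$ to the deadline $0$. We always name a moment by its \emph{remaining} time $t\in[0,T]$, so later moments have smaller $t$. The \emph{decision times} are $T$ and the arrival times of a Poisson process with rate $\lambda>0$. At each decision time, the players see the whole past and choose actions simultaneously. They are paid according to the actions chosen at the last decision time, which we denote by $S$.

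The waiting times between opportunities are independent and exponential, and the players do not affect them. This gives the only property of the process that we need.
\begin{quote}
\textbf{(P)} Conditional on the play up to and including the actions at a decision time $t$, the variable $S$ equals $t$ with probability $e^{-\lambda t}$ and has density $\lambda e^{-\lambda s}$ on $(0,t)$.
\end{quote}
Indeed, for $s\le t$, the event $S\ge s$ says that no opportunity arrives in the final $s$ units of time, which has probability $e^{-\lambda s}$.

\subsection{Equilibrium Concept}

A \emph{strategy} is a measurable rule that selects an action, possibly at random, from the current decision time and the past. A \emph{subgame} starts at a decision time $t\in[0,T]$, after an arbitrary finite history. As in \cite{HSSA}, the stage game at $t=0$ counts as a subgame.

\begin{definition}[SPE]
A strategy $\sigma$ constitutes an SPE if, in every subgame, no strategy earns a higher expected payoff against $\sigma$ than $\sigma$ itself.
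\end{definition}

\section{Limited Retaliation Strategies}

A \emph{plan} is a measurable function $x:[0,T]\to A$ such that $\pi(x(\cdot))$ is integrable. By (P), two players who follow it each expect the finite payoff
\begin{equation}\label{eq:V}
V(x)=\pi\big(x(T)\big)e^{-\lambda T}+\int_0^T\pi\big(x(s)\big)\lambda e^{-\lambda s}\,\mathrm{d}s .
\end{equation}
Integrability is automatic for the cooperative plans of \cite{HSSA}, whose payoffs lie between $\pi^N$ and the best symmetric payoff.

Fix $k\in(0,1)$ and put $\kappa=1-k$. The \emph{window} of a time $t$ is
\[
W(t)=[\kappa t,\,t),
\]
that is, the $kt$ units of time that follow it.

\begin{definition}[LR Strategy \cite{HSSA}]
Call a decision time $t$ a \emph{trigger} if it is not in the window of an earlier trigger and some player chooses an action other than $x(t)$ at $t$. At a decision time $t$, the LR strategy $\sigma=\{x(\cdot),k\}$ plays $a^N$ if $t$ is in the window of an earlier trigger, and plays $x(t)$ otherwise.
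\end{definition}

As specified in \cite{HSSA}, actions taken inside a window neither extend nor restart it. Any trigger after a trigger $t$ is therefore smaller than $\kappa t$. Consequently, \emph{the intervals $[\kappa t,t]$ of distinct triggers are disjoint}.

\section{Equilibrium Condition}

\subsection{Deviation Gain and Retaliation Loss}

\begin{definition}[Gain and Loss]
The deviation gain and the retaliation loss at an action $a$ are
\[
G(a)=\max_{b\in A}\pi(b,a)-\pi(a),\qquad L(a)=\pi(a)-\pi^N .
\]
\end{definition}

Note that $G\ge0$ and $G(a^N)=L(a^N)=0$. As a supremum of continuous functions, $G$ is lower semicontinuous, and in particular measurable. It need not be continuous \cite{Mikami}.

\subsection{Subgame Perfect Equilibrium Constraint}

\begin{theorem}[SPE Constraint]\label{thm:main}
In the game of Section~2, let $x$ be a measurable plan with $\pi(x(\cdot))$ integrable. The LR strategy $\sigma=\{x(\cdot),k\}$ constitutes an SPE if and only if, for every $t\in[0,T]$,
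\begin{equation}\label{eq:IC}
G\big(x(t)\big)e^{-\lambda t}\le\int_{t-kt}^{t}L\big(x(s)\big)\lambda e^{-\lambda s}\,\mathrm{d}s .
\end{equation}
\end{theorem}

\begin{proof}
For a decision time $t$, put
\[
Z(t)=G\big(x(t)\big)\one\{S=t\}-L\big(x(S)\big)\one\{S\in W(t)\}.
\]
By (P), the mean of $Z(t)$, conditional on the play through $t$, is the left side of \eqref{eq:IC} minus its right side.

\emph{Sufficiency.} Fix a subgame in which the opponent follows $\sigma$. Call a trigger \emph{old} if it precedes the subgame and \emph{new} otherwise. Let $U$ be the player's realized payoff from an arbitrary strategy, and let $U^0$ be her payoff from $\sigma$ with the same arrival times. Following $\sigma$ creates no new trigger, so $U^0=\pi^N$ if $S$ is in the window of an old trigger, and $U^0=\pi(x(S))$ otherwise. Under the arbitrary strategy, exactly one of the following cases occurs. The bounds come from \eqref{eq:nash} and the definition of $G$.
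\begin{center}
\begin{tabular}{lll}
\toprule
Position of $S$ & Play at $S$ & $U-U^0$\\
\midrule
at a new trigger & the opponent plays $x(S)$ & $\le G(x(S))$\\
in the window of a new trigger & the opponent plays $a^N$ & $\le -L(x(S))$\\
in the window of an old trigger & the opponent plays $a^N$ & $\le 0$\\
anywhere else & both play $x(S)$ & $=0$\\
\bottomrule
\end{tabular}
\end{center}
Let $t_0>t_1>\cdots$ be the decision times of the subgame, and let $I_j$ indicate that $t_j$ exists and is a trigger. Since the intervals $[\kappa t,t]$ of the triggers are disjoint, the table says that
\begin{equation}\label{eq:path}
U-U^0\le\sum_{j\ge0}I_j\,Z(t_j).
\end{equation}
The play through $t_j$ determines $I_j$, so \eqref{eq:IC} gives $\E[I_jZ(t_j)]\le0$. Expectations in \eqref{eq:path} may be taken term by term: the gains are nonnegative, and the absolute values of the losses add up to at most the integrable variable $|L(x(S))|$. Hence $\E U\le\E U^0$.

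\emph{Necessity.} Take a subgame that starts at $t$ with no old trigger. Let the player choose $b\ne x(t)$ at $t$ and follow $\sigma$ afterwards. Then $U-U^0$ equals $Z(t)$ with $\pi(b,x(t))-\pi(x(t))$ in place of $G(x(t))$. In an SPE its mean is nonpositive, so \eqref{eq:IC} holds with this replacement. The supremum of the replacement over $b\neq x(t)$ is $G(x(t))$, because $\pi$ is continuous and $A$ has no isolated point. This gives \eqref{eq:IC}.
\end{proof}

The mean of $Z(t)$ is the single-deviation calculation that \cite{HSSA} also makes. The table and \eqref{eq:path} take the place of the one-shot deviation principle and its proof. The argument is unchanged for $k=1$, where it gives the grim trigger constraint of \cite{KK} for the same class of plans.

\section{Equilibrium Computation}

We next apply Theorem~\ref{thm:main} to the plans constructed in \cite{HSSA}. A \emph{piecewise constant plan} is given by a sequence $(a_n)_{n\ge1}$ in $A$ through
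\begin{equation}\label{eq:plan}
x(t)=a_n\qquad\text{for }\kappa^nT\le t<\kappa^{n-1}T .
\end{equation}
These slots omit the two endpoints, where we set $x(T)=a_1$ and $x(0)=a^N$. Define
\[
r_n=e^{\lambda k\kappa^nT}-1,\qquad\text{so that } r_0>r_1>r_2>\cdots>0 .
\]

\begin{theorem}\label{thm:step}
An LR strategy with a plan of the form \eqref{eq:plan} constitutes an SPE if and only if, for every $n\ge1$,
\begin{align}
G(a_n)&\le r_n\,L(a_{n+1}),\label{eq:rec}\\
G(a_n)&\le r_{n-1}\,L(a_n).\label{eq:term}
\end{align}
If $L(a_1)\ge L(a_2)\ge\cdots$, then \eqref{eq:rec} alone is necessary and sufficient.
\end{theorem}

\begin{proof}
Both sides of \eqref{eq:IC} vanish at $t=0$. Put $p=\kappa^nT$. On the $n$-th slot, and also at $t=T$ when $n=1$, multiplying \eqref{eq:IC} by $e^{\lambda t}$ turns it into $G(a_n)\le f(t)$, where
\[
f(t)=L(a_n)\big(e^{\lambda(t-p)}-1\big)+L(a_{n+1})\big(e^{\lambda kt}-e^{\lambda(t-p)}\big).
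\]
The endpoint values are $f(p)=r_nL(a_{n+1})$ and $f(p/\kappa)=r_{n-1}L(a_n)$. Since $f$ is continuous, both inequalities are necessary.

Conversely, \eqref{eq:rec} forces $L(a_{n+1})\ge0$. In the variable $z=e^{\lambda t}$, the function $f$ is an affine function plus $L(a_{n+1})z^k$, and so it is concave. Its minimum on $[p,p/\kappa]$ is therefore at an endpoint, and the two inequalities suffice. Finally, if $L(a_n)\ge L(a_{n+1})\ge0$, then $r_nL(a_{n+1})\le r_{n-1}L(a_n)$, so \eqref{eq:rec} implies \eqref{eq:term}.
\end{proof}

Inequality \eqref{eq:rec} is the recurrence relation of \cite{HSSA}, and \eqref{eq:term} at one index is their terminal condition. Their Theorem~2 is set among monotone piecewise constant (MPC) plans, for which their payoff assumptions make $L(a_n)$ nonincreasing. It thus follows from the last sentence of Theorem~\ref{thm:step}, and its terminal condition is not needed.

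For an illustration, take the Prisoner's Dilemma of \cite{HSSA}, with $A=[0,1]$ and $\pi(b,a)=2a-b^2$. Here $G(a)=a^2$, and $L(a)=2a-a^2\ge a$ is increasing. The nonincreasing sequence $a_n=\min\{1,\lambda k\kappa^{n+1}T\}$ has $a_{n+1}\ge\kappa a_n$, so
\[
r_nL(a_{n+1})\ge\lambda k\kappa^nT\cdot\kappa a_n\ge a_n^2=G(a_n).
\]
It therefore gives an exact SPE in which every slot pays more than $\pi^N$.

\section{Social Welfare Maximization}

The social welfare of a plan is $2V(x)$. In this section only, we use the following weak form of the monotonicity assumptions of \cite{HSSA}. (Monotonicity below $a^N$ enters there through Corollary~2.) The case $a^*<a^N$ follows by reflecting the action interval.

\begin{assumptionM}
The symmetric payoff $\pi(a)$ is maximized at some $a^*>a^N$ and is nondecreasing for $a\le a^*$. The gain $G(a)$ is nondecreasing for $a\ge a^N$.
\end{assumptionM}

For $b\in[a^N,a^*]$, define
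\[
\Phi_n(b)=\max\big\{a\in[a^N,a^*]:\ G(a)\le r_nL(b)\big\}.
\]
The set contains $a^N$ and is closed by lower semicontinuity, so the maximum exists, as in \cite[Lemma~1]{Mikami}. The value $\Phi_n(b)$ is nondecreasing in $b$ and nonincreasing in $n$.

\subsection{Social Welfare Maximizing MPC Plan}

We take the supremum of all feasible sequences, as in Tarski's construction of a greatest fixed point \cite{Tarski}. Suprema of plans are used for grim trigger strategies in \cite{KK}, and moving actions into $[a^N,a^*]$ is a step in both \cite{KK} and \cite{HSSA}. A shift of the index then replaces the four-case monotonization argument of \cite{HSSA}.

\begin{theorem}\label{thm:best}
Under Assumption~M, among the plans of the form \eqref{eq:plan} whose LR strategy constitutes an SPE, social welfare is maximized by a plan $(b_n)$ with $a^*\ge b_1\ge b_2\ge\cdots\ge a^N$. This plan has the highest payoff in every slot, and $b_n=\Phi_n(b_{n+1})$ for all $n$.
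\end{theorem}

\begin{proof}
Let $\mathcal F$ be the set of sequences in $[a^N,a^*]$ that satisfy \eqref{eq:rec} for all $n$. It contains the constant sequence $a^N$. Let $b_n$ be the supremum of $a_n$ over $\mathcal F$. Every member of $\mathcal F$ has $G(a_n)\le r_nL(b_{n+1})$, so lower semicontinuity gives $(b_n)\in\mathcal F$. The shifted sequence $(b_2,b_3,\dots)$ is also in $\mathcal F$, because $r_{n+1}<r_n$. Hence $b_{n+1}\le b_n$, and $(b_n)$ gives an SPE by Theorem~\ref{thm:step}.

Now let $(a_n)$ be any plan that gives an SPE, and let $\bar a_n$ be the point of $[a^N,a^*]$ nearest to $a_n$. This replacement neither raises $G$ nor lowers $L$, so it preserves \eqref{eq:rec}. Thus $(\bar a_n)\in\mathcal F$ and $\pi(a_n)\le\pi(\bar a_n)\le\pi(b_n)$ for all $n$. By \eqref{eq:V}, the plan $(b_n)$ maximizes welfare.

Finally, raising a single term $b_n$ to $\Phi_n(b_{n+1})$ keeps the sequence in $\mathcal F$, so these two numbers are equal.
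\end{proof}

\subsection{Inductive Payoff Maximization}

Theorem~4 of \cite{HSSA} concerns the finite problem in which the action in some slot $c$ is fixed and the earlier actions are optimized. It follows from the monotonicity of $\Phi_n$.\footnote{The optimization programs displayed in \cite{HSSA} have $r_{n-1}$ where their recurrence relation has $r_n$. We follow the recurrence relation. The proof is the same if $r_{n-1}$ is used in both \eqref{eq:rec} and the definition of $\Phi_n$.}

\begin{theorem}\label{thm:greedy}
Under Assumption~M, fix $c\ge2$ and $d_c\in[a^N,a^*]$ with $G(d_c)\le r_{c-1}L(d_c)$. Put $d_n=\Phi_n(d_{n+1})$ for $n=c-1,\dots,1$. Then $d_1\ge\cdots\ge d_c$. Among the sequences $(a_1,\dots,a_c)$ in $[a^N,a^*]$ that have $a_c=d_c$ and satisfy \eqref{eq:rec} for $n<c$, the sequence $(d_n)$ is the largest in every term. It therefore maximizes $\sum_{n\le c}w_n\pi(a_n)$ for any weights $w_n>0$, and it is the only maximizer if $\pi$ is strictly increasing on $[a^N,a^*]$.
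\end{theorem}

\begin{proof}
The sequence $(d_n)$ satisfies \eqref{eq:rec} by construction. The condition on $d_c$ gives $d_{c-1}\ge d_c$, and $d_{n+1}\ge d_{n+2}$ implies $d_n=\Phi_n(d_{n+1})\ge\Phi_{n+1}(d_{n+2})=d_{n+1}$. For a competing sequence, $a_{n+1}\le d_{n+1}$ implies $a_n\le\Phi_n(a_{n+1})\le\Phi_n(d_{n+1})=d_n$. Backward induction gives both comparisons, and the last claim follows from the monotonicity of $\pi$.
\end{proof}

\section{Conclusions and Future Work}

The equilibrium condition of Hao, Shi, Su and An follows from two features of their model: payoffs are decided at a single moment, and retaliation windows are disjoint. Together they bound the advantage of any deviation, path by path, by a sum whose terms have nonpositive mean under the incentive constraint. The theorems on piecewise constant plans then follow from a concavity check and, under Assumption~M, from the order structure of the recurrence relation. We have not revisited the approximate equilibria or the simulations with noise in \cite{HSSA}.

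The proof uses the fact that both players revise at the same times. With asynchronous opportunities, as in \cite{CKLS}, the two final actions may be chosen in different phases. It would be interesting to know whether a comparably simple pathwise bound holds there.

\end{document}
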